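\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\newcommand{\D}{\mathsf D}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\cube}{\{0,1\}}

\title{Rank vs Degree:\\ The log-rank conjecture for Toeplitz matrices and for\\ transitive symmetry of bounded affine dimension}
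\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $M$ be a Boolean matrix of real rank $r\ge2$, and suppose that a group permutes its rows transitively and preserves its column space. Let $k$ be the largest dimension of an affine space over a prime field that occurs as a normal section of this action. Using consequences of the classification of finite simple groups, we parametrize the rows by a product space on which every column has Efron--Stein degree $O(\log^5r)$, and we deduce that the deterministic communication complexity satisfies
\[
\D(M)=O\bigl((k+1)\log^{17}r\bigr).
\]
In particular, the log-rank conjecture holds for vertex-transitive graphs of squarefree order and for vertex-primitive graphs whose order is not a prime power.

For circulant and Toeplitz matrices we prove $\D(M)=O(\log^3r)$ without the classification. The exponent cannot be lowered below $2$, even for circulants. For XOR functions on $n$ bits the translation action has $k=n$, and we obtain nothing new.
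\end{abstract}

\section{Introduction}

A Boolean matrix $M\in\cube^{X\times Y}$ describes a communication problem: Alice knows $x\in X$, Bob knows $y\in Y$, and they want to learn $M(x,y)$. Let $\D(M)$ be the least number of bits that a deterministic protocol must exchange in the worst case. Throughout, $r\ge2$ is an integer, ranks are taken over the reals, logarithms are to base $2$, and implied constants are absolute. The \emph{log-rank conjecture} of Lov\'asz and Saks~\cite{LS} asserts that
\[
\D(M)=O(\log^Cr)
\]
for some absolute constant $C$ whenever $M$ has rank at most $r$. The best general bound in the literature is $O(\sqrt r)$, due to Sudakov and Tomon~\cite{ST} following Lovett~\cite{Lovett}.

If $M(x,y)=f(x+y)$ for a Boolean function $f$ on a finite Abelian group, then the rank of $M$ is the size of the Fourier support $\Spec(f)$. The conjecture then becomes a question about Boolean functions with few Fourier coefficients. It has mostly been studied on $\F_2^n$, where such matrices are called \emph{XOR functions}. That case is open (see~\cite{HHLO}), although it is settled for bounded $\F_2$-degree~\cite{TWXZ,Zhang}. For the related AND functions on $n$ bits, Knop, Lovett, McGuire and Yuan~\cite{KLMY} proved the conjecture up to a factor $\log n$.

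We approach the conjecture through degree. Let $\Omega=\Omega_1\times\dots\times\Omega_n$ be a finite product set. A function $h$ on $\Omega$, with values in a real or complex vector space, has \emph{degree} $\deg_\otimes(h)\le t$ if it is a sum of functions that each depend on at most $t$ coordinates. This is the degree of the Efron--Stein decomposition $h=\sum_Sh^{=S}$. Chang and Fang~\cite[Theorem~3.2]{CF} proved the following uncertainty principle for nonzero scalar functions:
\begin{equation}\label{eq:CF}
\parbox{0.82\textwidth}{if $h^{=S}\ne0$ and $|S|=\deg_\otimes(h)$, then $h$ remains nonzero however the coordinates outside $S$ are fixed.}
\end{equation}
They applied it to functions on a given product of Abelian groups~\cite[Corollary~3.4]{CF}. Iterating~\eqref{eq:CF} evaluates a Boolean function of small degree from few coordinates (Lemma~\ref{lem:protocol}). A matrix, however, comes with no coordinates at all. This leads to our guiding question.

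\begin{problem}\label{prob:central}
For which Boolean matrices does small rank force the existence of a product structure on the rows, with small factors, in which all columns have small degree?
\end{problem}

We give an answer for matrices with transitive symmetry. Call a permutation group $G$ on $X$ a \emph{row symmetry group} of $M$ if $x\mapsto M(gx,y)$ belongs to the column space of $M$ for all $g\in G$ and $y\in Y$. This holds, for example, when $G$ also acts on $Y$ and $M(gx,gy)=M(x,y)$.

Suppose that $G$ is transitive. Let $K\le N$ be normal subgroups of $G$ such that $N/K$ is an elementary Abelian $p$-group. The $K$-orbits inside one $N$-orbit are permuted transitively by $N/K$, so they form an affine space over $\F_p$, with $p^j$ points say. The \emph{affine dimension} of the action is the largest $j$ that arises in this way, over all $p$, $K$ and $N$. Note that $p^j$ divides $|X|$, and that $N$ cannot be generated by fewer than $j$ elements.

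\begin{theorem}[Rank vs degree]\label{thm:main}
Let $M\in\cube^{X\times Y}$ have rank at most $r$ and a transitive row symmetry group of affine dimension at most $k$. Then there are a product set $\Omega=\Omega_1\times\dots\times\Omega_n$ and a map $\phi:\Omega\to X$ such that
\begin{enumerate}[(i)]
\item every row of $M$ equals $M(\phi(\omega),\cdot)$ for some $\omega\in\Omega$;
\item $n\le r^{O(1)}$ and $\log|\Omega_i|=O\bigl((k+\log r)\log r\bigr)$ for every $i$;
\item for every $y\in Y$, the function $\omega\mapsto M(\phi(\omega),y)$ has degree $O(\log^5r)$.
\end{enumerate}
\end{theorem}

Together with~\eqref{eq:CF}, this proves the log-rank conjecture whenever $k$ is at most a fixed power of $\log r$.

\begin{corollary}[Log-rank bound]\label{cor:main}
Under the hypotheses of Theorem~\ref{thm:main},
\[
\D(M)=O\bigl((k+1)\log^{17}r\bigr).
\]
\end{corollary}

\begin{remark}
The translation action of $\F_2^n$ has affine dimension $n$, so the corollary is trivial for XOR functions. Removing the factor $k+1$ would settle that case too. In Theorem~\ref{thm:main} itself the dependence on $k$ is necessary (Proposition~\ref{prop:k}). We have not optimized the exponents.
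\end{remark}

\medskip
\noindent\textbf{Vertex-transitive graphs.}
The conjecture can also be phrased as a bound on the chromatic number in terms of the rank of the adjacency matrix. The affine dimension is often small for simple reasons, in some cases because of the number of vertices alone.

\begin{corollary}\label{cor:graphs}
Let $\Gamma$ be a finite simple graph whose adjacency matrix $M$ has rank at most $r$, and let $k\ge0$ be an integer. Then $\log\chi(\Gamma)\le\D(M)=O((k+1)\log^{17}r)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $\Gamma$ is vertex-transitive, and its order is not divisible by $p^{k+1}$ for any prime $p$;
\item $\Gamma$ is vertex-primitive, its order is not a prime power, and $k=0$;
\item $\Gamma$ is a Cayley graph of a group whose normal subgroups can all be generated by $k$ elements.
\end{enumerate}
\end{corollary}

\medskip
\noindent\textbf{Circulant and Toeplitz matrices.}
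For Abelian groups the Chinese remainder theorem supplies the coordinates, and the exponent improves. Circulant matrices are the case $k=1$ of the next result. Its last assertion complements~\eqref{eq:CF}: there the support projects onto a large product set, while here it is a union of large cosets.

\begin{theorem}\label{thm:abelian}
Let $A$ be a finite Abelian group generated by $k\ge1$ elements, and let $f:A\to\cube$ satisfy $|\Spec(f)|\le r$. Then the matrix $M(x,y)=f(x+y)$ has $\D(M)=O(k\log^3r)$. Moreover, every point of $A$ lies in a coset of index $2^{O(k\log^3r)}$ on which $f$ is constant.
\end{theorem}

A Toeplitz matrix need not have any symmetry. We show that when it is Boolean and has small rank, it is periodic away from two corners.

\begin{theorem}\label{thm:toeplitz}
Every Boolean Toeplitz or Hankel matrix $M$ of rank at most $r$, square or not, satisfies $\D(M)=O(\log^3r)$. If $B\subseteq\Z^k$ is a product of $k\ge1$ finite intervals and $M(x,y)=f(x-y)$, for $x,y\in B$, is a Boolean matrix of rank at most $r$, then $\D(M)=O(k\log^3r)$.
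\end{theorem}

\medskip
\noindent\textbf{Earlier work.}
We are not aware of previous polylogarithmic bounds for all circulant matrices, all Toeplitz matrices, or the classes in Corollary~\ref{cor:graphs}. The passage from degree to decision trees is not new. On the cube, the use of a top monomial goes back to Nisan and Smolensky (see~\cite{BdW}), and we follow the algorithm of Midrij\=anis~\cite{Mid}, which rests on a theorem of Nisan and Szegedy~\cite{NS}. Dafni, Filmus, Lifshitz, Lindzey and Vinyals~\cite{DFLLV} related degree to decision trees on the symmetric group and several similar domains; theirs is the closest result to ours for non-Abelian groups. The structure of primitive permutation groups was used in query complexity by Ben-David et al.~\cite{BCGKPW}, and generating permutations by a shallow network of switches is a standard device. Our contribution is the construction of low-degree coordinates from the rank.

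\medskip
\noindent\textbf{Sharpness and organization.}
The nearly quadratic separation of G\"o\"os, Pitassi and Watson~\cite{GPW} can be realized by circulant matrices. Hence the optimal exponent in Theorems~\ref{thm:abelian} and~\ref{thm:toeplitz} lies between $2$ and $3$.

Section~\ref{sec:main} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:consequences} treats graphs, Abelian groups and Toeplitz matrices; the last two use only Section~\ref{sec:protocol}. Section~\ref{sec:sharp} contains the lower bounds and an open problem.

\section{Proof of the main theorem}\label{sec:main}

The rows form an orbit of a finite subgroup of $\GL_r(\Q)$. We show that such a group has a short normal series whose factors are direct products of simple groups. We then lift each factor to a matrix-valued map of small degree, and multiply these maps.

\subsection{Tools from group theory}

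Write $\varphi$ for Euler's function, and recall that $\varphi(m)\le r$ implies $m\le2r^2$. If a root of unity of order $m$ is an eigenvalue of a rational $r\times r$ matrix, then $\varphi(m)\le r$. By Minkowski's lemma a finite subgroup of $\GL_r(\Q)$ embeds in $\GL_r(\F_3)$, so its order is at most $3^{r^2}$.

We use Clifford's theorem and the basic properties of the Frattini and generalized Fitting subgroups; see~\cite{IsaacsChar,Isaacs}. The classification of finite simple groups enters only through the following three results.
\begin{enumerate}[(F1)]
\item (Cameron~\cite{Cameron}, Mar\'oti~\cite{Maroti}.) A primitive permutation group of degree $n\ge2$ either has order $2^{O(\log^2n)}$, or has a normal subgroup $\Alt(m)^h$ of index at most $2^hh!$, where $m\ge5$ and $h\le\log n$.
\item (Landazuri--Seitz~\cite{LaSe}, with the order formulas in~\cite{Atlas}.) A non-Abelian simple group that is not alternating and has a nontrivial complex projective representation of degree at most $r$ has order $2^{O(\log^2r)}$.
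\item (See the tables in~\cite{Atlas}.) Every non-Abelian finite simple group $T$ has $|\Out(T)|=O(\log|T|)$.
\end{enumerate}

\subsection{A short normal series}

Let $c(P)$ denote the composition length of $P$. The \emph{core} of a subgroup of $S$ is the largest normal subgroup of $S$ that it contains.

\begin{lemma}\label{lem:chain}
Let $S\le\GL_r(\Q)$ be finite, and let $\tau$ be an irreducible constituent of its representation on $\C^r$. There are subgroups $H_0\le\dots\le H_s=S$ and surjective homomorphisms $\theta_j:H_j\to P_j$ with the following properties.
\begin{enumerate}[(a)]
\item Let $C_j$ be the core of $H_j$, and put $C_{-1}=\ker\tau$. Then the core of $\ker\theta_j$ is $C_{j-1}$ for $0\le j\le s$.
\item $\sum_{j=0}^sc(P_j)=O(\log^2r)$.
\item Every composition factor of every $P_j$ is alternating or has order $2^{O(\log^2r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The representation $\tau$ is induced from a primitive irreducible representation $\theta_0$ of a subgroup $H_0$ of index at most $r$. Put $P_0=\theta_0(H_0)$. Choose a maximal chain $H_0<H_1<\dots<H_s=S$. For $j\ge1$, let $\theta_j$ be the action of $H_j$ on the cosets of $H_{j-1}$, and let $P_j$ be its image. This is a primitive group of degree $n_j=|H_j:H_{j-1}|$.

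Part (a) holds for $j=0$ because the kernel of an induced representation is the core of the original kernel. It holds for $j\ge1$ because $C_{j-1}\le\ker\theta_j\le H_{j-1}$. By (F1), for $j\ge1$ the group $P_j$ satisfies (c) and $c(P_j)=O(\log^2n_j)$. Since $\prod_jn_j\le r$, it only remains to consider $P=P_0$.

The centre $Z$ of $P$ is a cyclic group of scalars. As $\theta_0$ occurs in the restriction of $\C^r$ to $H_0$, these scalars are eigenvalues of rational $r\times r$ matrices, so $|Z|\le2r^2$. By primitivity every normal subgroup of $P$ acts homogeneously. In particular every Abelian normal subgroup lies in $Z$.

Let $F$ be the Fitting subgroup of $P$; then $Z(F)=Z$. If $F$ had nilpotency class $e\ge3$, the term $\gamma_{e-1}(F)$ of its lower central series would be Abelian, normal in $P$ and not central. Thus $[F,F]\le Z$. Each $g\in F\setminus Z$ is therefore conjugate to $\zeta g$ for a scalar $\zeta\ne1$, and has trace zero. It follows that representatives of distinct cosets of $Z$ in $F$ are linearly independent matrices. Hence
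\[
|F|\le2r^4,\qquad|\Aut(F)|\le|F|^{\log|F|}=2^{O(\log^2r)}.
\]

Let $E$ be the product of the components of $P$, so that $Z(E)\le Z$ and $E/Z(E)=T_1\times\dots\times T_h$ with each $T_i$ non-Abelian simple. The action of $E$ is a multiple of one faithful irreducible representation, which is a tensor product of nontrivial representations of the $h$ components. Thus $2^h\le r$, and by (F2) each $T_i$ is alternating or has order $2^{O(\log^2r)}$. Since $E$ is perfect, $\Aut(E)$ embeds in $\Aut(E/Z(E))$. Using (F3) and $|T_i|\le3^{r^2}$, we get
\[
|\Out(E)|\le h!\prod_{i=1}^h|\Out(T_i)|=2^{O(\log^2r)}.
\]
Finally, $E$ centralizes $F$, and the centralizer of $FE$ in $P$ is $Z(FE)=Z$. So the kernel of $P\to\Aut(F)\times\Out(E)$ lies in $EZ$. Therefore $|P:E|\cdot|Z(E)|=2^{O(\log^2r)}$, which proves (b) and (c).
\end{proof}

In the setting of Lemma~\ref{lem:chain}, let $N$ be a normal subgroup of $S$ with $\tau(N)\ne1$. Its \emph{level} is the least $j\ge0$ with $N\le C_j$. By (a),
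\begin{equation}\label{eq:level}
\text{if $N$ has level $j$, then $\theta_j(N)$ is a nontrivial normal subgroup of $P_j$.}
\end{equation}

\begin{lemma}\label{lem:series}
Every finite $G\le\GL_r(\Q)$ has a series of normal subgroups $G=N_0\ge\dots\ge N_\ell=1$, with $\ell=O(\log^2r)$, in which each factor is of one of two types:
\begin{enumerate}[(a)]
\item an Abelian group of squarefree exponent;
\item a direct product of non-Abelian simple groups, each alternating or of order $2^{O(\log^2r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G_0=G$. While $G_i\ne1$, let $G_{i+1}$ be the intersection of the maximal normal subgroups of $G_i$. These subgroups are characteristic in $G$, and $G_i/G_{i+1}$ is a direct product of simple groups. Moreover, $G_{i+1}$ maps onto a proper subgroup of every nontrivial quotient of $G_i$.

Fix an irreducible constituent $\tau$ and apply Lemma~\ref{lem:chain} to $S=G$. By~\eqref{eq:level}, the groups $G_i$ of level $j$ map to a strictly decreasing chain of nontrivial normal subgroups of $P_j$. There are thus at most $c(P_j)$ of them, and $\tau(G_i)=1$ once $i\ge\sum_jc(P_j)$. This holds for every $\tau$, so the series reaches $1$ in $O(\log^2r)$ steps. Refine it by inserting the preimage of the centre of each factor.

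It remains to bound the simple groups. A composition factor of a subdirect product is a composition factor of one of the groups in the product. Now $G$ is a subdirect product of the groups $\tau(G)$. For fixed $\tau$, Lemma~\ref{lem:chain}(a) shows that $C_j/C_{j-1}$ is a subdirect product of copies of the normal subgroup $\theta_j(C_j)$ of $P_j$. Hence every composition factor of $G$ is a composition factor of some $P_j$, and Lemma~\ref{lem:chain}(c) applies.
\end{proof}

Large alternating groups cannot serve as single coordinates, so we break them up.

\begin{lemma}\label{lem:routing}
For $m\ge5$ we have $\Alt(m)=B_1B_2\cdots B_w$ with $w=O(\log m)$, where each subgroup $B_i$ is a direct product of alternating groups of degrees between $5$ and $12$.
\end{lemma}

\begin{proof}
Call a subgroup \emph{local} if it is generated by even permutations with pairwise disjoint supports of size at most $4$. These supports and the remaining points can be merged greedily into blocks of sizes between $5$ and $12$. So a local subgroup lies in a group of the required form, and it suffices to write $\Alt(m)$ as a product of $O(\log m)$ local subgroups.

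A sorting network of depth $v=O(\log m)$~\cite{AKS} gives $\Sym(m)=E_1\cdots E_v$, where each $E_i$ is generated by a nonempty set of disjoint transpositions $\tau_{i,1},\tau_{i,2},\dots$. The even part
\[
E_i^+=\langle\tau_{i,1}\tau_{i,2},\,\tau_{i,3}\tau_{i,4},\dots\rangle\cdot\langle\tau_{i,2}\tau_{i,3},\,\tau_{i,4}\tau_{i,5},\dots\rangle
\]
is a product of two local subgroups. Fix a transposition $\sigma$. Given an even permutation $e_1\cdots e_v$ with $e_i\in E_i$, let $\varepsilon_i\in\cube$ be the parity of $e_1\cdots e_i$. Then $\varepsilon_0=\varepsilon_v=0$ and
\[
e_1\cdots e_v=\prod_{i=1}^v\sigma^{\varepsilon_{i-1}}e_i\sigma^{\varepsilon_i}.
\]
The $i$th factor lies in $E_i^+\cdot\sigma E_i^+\sigma\cdot\langle\sigma\tau_{i,1}\rangle$, as one sees by writing $e_i$ in $E_i^+$ or $E_i^+\tau_{i,1}$. This set is a product of five local subgroups.
\end{proof}

\subsection{Lifting one factor}

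Given sets of matrices $\Omega_1,\dots,\Omega_h$, their \emph{product map} is the matrix-valued function $(g_1,\dots,g_h)\mapsto g_1\cdots g_h$ on $\Omega_1\times\dots\times\Omega_h$. Arbitrary lifts of commuting factors need not commute, so their product map may have large degree. The next lemma chooses the lifts inside a minimal supplement.

\begin{lemma}\label{lem:lift}
Let $N\le\GL_r(\Q)$ be finite, and let $\pi:N\to T_1\times\dots\times T_h$ be a surjective homomorphism. Suppose that either
\begin{enumerate}[(a)]
\item the $T_i$ are Abelian $p_i$-groups for distinct primes $p_i$, or
\item the $T_i$ are non-Abelian simple groups.
\end{enumerate}
Then there are sets $\Omega_i\subseteq N$, with $\pi$ mapping $\Omega_i$ bijectively onto $T_i$, whose product map has degree $O(\log^2r)$.
\end{lemma}

\begin{proof}
Let $S\le N$ be minimal among the subgroups on which $\pi$ is surjective, and put $\Phi=S\cap\ker\pi$. By minimality $\Phi$ lies in every maximal subgroup of $S$. So it lies in the Frattini subgroup, and is nilpotent.

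We will find subgroups $L_i\le S$ with $\pi(L_i)=T_i$ such that, for every irreducible constituent $\tau$ of $S$ on $\C^r$, the set
\[
I=\{i:\tau(L_i)\ne1\}
\]
has size $O(\log^2r)$. This suffices. Choose $\Omega_i\subseteq L_i$, and take a basis in which $S$ is block diagonal with irreducible blocks. The block $\tau(g_1)\cdots\tau(g_h)$ of the product map then depends only on the coordinates in $I$.

In case (a), the quotient of $S$ by its Frattini subgroup is Abelian, so $S$ is nilpotent. Let $L_i$ be its Sylow $p_i$-subgroup. The centre of $\tau(S)$ contains a scalar of order $\prod_{i\in I}p_i$. Hence $\prod_{i\in I}(p_i-1)\le r$, and $|I|\le1+\log r$.

In case (b), let $L_i$ be the last term of the derived series of $S\cap\pi^{-1}(T_i)$. It is perfect, normal in $S$, and maps onto $T_i$. Apply Lemma~\ref{lem:chain} to $\tau$. Let $I_j$ consist of the $i\in I$ for which $L_i$ has level $j$, and put
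\[
L=\prod_{i\in I_j}L_i\le C_j,\qquad R=L\cap\ker\theta_j.
\]
We claim that $\pi(R)=1$. Otherwise $\pi(R)$, being normal in $\prod_{i\in I_j}T_i$, contains some $T_i$ with $i\in I_j$. Then $L_i\le R\,(L\cap\Phi)$, so $\theta_j(L_i)$ is nilpotent. It is also perfect, hence trivial, which contradicts~\eqref{eq:level}.

Thus the normal subgroup $\theta_j(L)\cong L/R$ of $P_j$ has $\prod_{i\in I_j}T_i$ as a quotient. It follows that $|I_j|\le c(P_j)$. Summing over $j$ gives $|I|=O(\log^2r)$.
\end{proof}

\subsection{Parametrizing the rows}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V\subseteq\Q^X$ be the rational span of the columns, and let $u_x\in V^*$ be evaluation at $x$. Since $M$ is rational, the row symmetry group preserves $V$. It therefore acts linearly on $V^*$, with $gu_x=u_{gx}$. Embedding $V^*$ in $\Q^r$ with a trivial complement, we obtain a finite group $G\le\GL_r(\Q)$, a vector $u$ and vectors $v_y$ such that
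\[
\{u_x:x\in X\}=Gu,\qquad M(x,y)=\langle u_x,v_y\rangle.
\]
The action on $Gu$ still has affine dimension at most $k$. Indeed, normal subgroups of $G$ pull back to normal subgroups of the original group, and the map $x\mapsto u_x$ can only merge orbits.

Take the series of Lemma~\ref{lem:series}. For each $j<\ell$ we construct a map $\psi_j$ from a product set $\Omega^{(j)}$ to $N_j$, of degree $O(\log^3r)$, such that
\begin{equation}\label{eq:layer}
N_ju=\psi_j(\Omega^{(j)})\,N_{j+1}u.
\end{equation}
Write $B=N_j/N_{j+1}$.

Suppose first that $B$ is Abelian, with Sylow subgroups $B_p$. The group $B$ acts transitively on the $N_{j+1}$-orbits in $N_ju$. Let $B^0$ be the stabilizer of $N_{j+1}u$. The preimage of $B_p$ in $N_j$ is normal in $G$, and its orbit through $u$ consists of $|B_p:B_p\cap B^0|$ orbits of $N_{j+1}$. As $B_p$ is elementary Abelian, this index is at most $p^k$. Also $p\le r+1$, because $G$ has an element of order $p$. Apply Lemma~\ref{lem:lift}(a), and shrink the set lifting $B_p$ so that it lifts a transversal of $B_p\cap B^0$ in $B_p$. The resulting product map $\psi_j$ meets every coset of $B^0$, so~\eqref{eq:layer} holds. Each coordinate takes at most $(r+1)^k$ values.

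Suppose next that $B$ is a direct product of non-Abelian simple groups. Those that are alternating have degree $r^{O(1)}$, since $|G|\le3^{r^2}$. Apply Lemma~\ref{lem:routing} to all of them at once, and place the other simple factors in $B_1$. This gives $B=B_1\cdots B_w$ with $w=O(\log r)$, where each $B_i$ is a direct product of non-Abelian simple groups of order $2^{O(\log^2r)}$. Apply Lemma~\ref{lem:lift}(b) to the preimage of each $B_i$ in $N_j$. Let $\psi_j$ be the product of the $w$ resulting maps, in separate sets of variables. Degrees are subadditive under matrix multiplication, so $\psi_j$ has degree $O(\log^3r)$. Its image maps onto $B$, which gives~\eqref{eq:layer}.

Finally let $\Omega=\prod_j\Omega^{(j)}$ and $\psi=\psi_0\psi_1\cdots\psi_{\ell-1}$. This map has degree $O(\log^5r)$, and~\eqref{eq:layer} gives $\psi(\Omega)u=Gu$. Choose $\phi(\omega)\in X$ with $u_{\phi(\omega)}=\psi(\omega)u$. Then (i) holds, and (iii) follows from
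\[
M(\phi(\omega),y)=\langle\psi(\omega)u,v_y\rangle.
\]
We used Lemma~\ref{lem:lift} $O(\log^3r)$ times, each time with at most $\log|G|=O(r^2)$ coordinates. Together with the sizes found above, this proves (ii).
\end{proof}

\subsection{From degree to communication}\label{sec:protocol}

The arguments of this subsection adapt~\cite{Mid} to product spaces. Call $S$ a \emph{top set} of $h$ if $h^{=S}\ne0$ and $|S|=\deg_\otimes(h)$.

\begin{lemma}\label{lem:blocks}
Let $h:\Omega\to\cube$ have degree at most $t$, and let $\omega\in\Omega$.
\begin{enumerate}[(a)]
\item If $h$ is not constant and $S$ is a top set, then some $\omega'$ that agrees with $\omega$ outside $S$ has $h(\omega')\ne h(\omega)$.
\item If $\omega^1,\dots,\omega^b$ differ from $\omega$ on pairwise disjoint sets of coordinates, and $h(\omega^j)\ne h(\omega)$ for all $j$, then $b\le2t^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
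For (a), apply~\eqref{eq:CF} to $h-h(\omega)$, which has the same top sets as $h$. For (b), define $g:\cube^b\to\cube$ by evaluating $h$ at the point obtained from $\omega$ by making the changes of $\omega^j$ for all $j$ with $z_j=1$. Then $g(z)$ has degree at most $t$, and flipping any one bit of $z=0$ changes its value. The theorem of Nisan and Szegedy~\cite{NS}, that a Boolean function of degree $t$ on the cube has sensitivity at most $2t^2$, gives $b\le2t^2$.
\end{proof}

\begin{lemma}\label{lem:protocol}
Let $\mathcal S$ be a family of sets of at most $t$ coordinates, where $t\ge1$, and suppose that $\prod_{i\in S}|\Omega_i|\le q$ for all $S\in\mathcal S$. Let $h:\Omega\to\cube$ be a sum of functions, each depending only on the coordinates in one member of $\mathcal S$. Then $h(\omega)$ can be determined in at most $2t^2$ adaptive rounds, each of which reads $(\omega_i)_{i\in S}$ for one $S\in\mathcal S$.

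Consequently, if $\phi:\Omega\to X$ reaches every distinct row of $M$ and every function $M(\phi(\cdot),y)$ has this form, then
\[
\D(M)=O\bigl(t^2\log(2q|\mathcal S|)\bigr).
\]
\end{lemma}

\begin{proof}
At each stage, restrict $h$ by fixing the coordinates already read. Stop if the restriction is constant. Otherwise choose one of its top sets. The restriction is a sum of functions depending on subsets of members of $\mathcal S$, so this top set lies in a member of $\mathcal S$. Read that member.

The top sets chosen in different rounds are disjoint. By Lemma~\ref{lem:blocks}(a), applied to the restrictions, within each of them $\omega$ can be altered so as to change $h(\omega)$. By Lemma~\ref{lem:blocks}(b) there are at most $2t^2$ rounds.

For the protocol, Alice picks $\omega$ such that $\phi(\omega)$ and $x$ index equal rows. Bob runs the procedure for $h=M(\phi(\cdot),y)$. In each round he names a member $S$ of $\mathcal S$, and Alice sends $(\omega_i)_{i\in S}$. At the end he announces the value.
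\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Take $\Omega$ and $\phi$ from Theorem~\ref{thm:main}, and let $\mathcal S$ consist of all sets of at most $t=O(\log^5r)$ coordinates. Then $\log|\mathcal S|=O(t\log r)$ and $\log q=O(t(k+\log r)\log r)$. Lemma~\ref{lem:protocol} gives $\D(M)=O((k+\log r)\log^{16}r)$.
\end{proof}

\section{Consequences for graphs, Abelian groups and Toeplitz matrices}\label{sec:consequences}

\subsection{Vertex-transitive graphs}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
A protocol partitions $M$ into at most $2^{\D(M)}$ monochromatic rectangles. Colour the vertex $x$ by the rectangle containing $(x,x)$. This colouring is proper, so $\log\chi(\Gamma)\le\D(M)$.

Every group of automorphisms of $\Gamma$ is a row symmetry group. By Corollary~\ref{cor:main}, it suffices to find a transitive one of affine dimension at most $k$. In case (a) take $\Aut(\Gamma)$, and in case (c) take the regular action of the given group. The two observations made just before Theorem~\ref{thm:main} give the bound.

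In case (b) we may assume that $\Gamma$ has more than one vertex. Let $G$ be a minimal normal subgroup of $\Aut(\Gamma)$. It is transitive, by primitivity, and it is a direct product of isomorphic simple groups. These are non-Abelian, since the order of $\Gamma$ is not a prime power. Every normal subgroup of $G$ is then perfect, so the affine dimension of $G$ is $0$.
\end{proof}

\subsection{Finite Abelian groups}

\begin{proof}[Proof of Theorem~\ref{thm:abelian}]
Let $\chi\in\Spec(f)$ have order $m$. As $f$ is rational-valued, the coefficients $\hat f(\chi^j)$ with $\gcd(j,m)=1$ are Galois conjugates of one another, so they are all nonzero. Therefore
\begin{equation}\label{eq:galois}
\varphi(m)\le r,\qquad m\le2r^2.
\end{equation}

Let $L$ be the exponent of $A$, and choose a surjective homomorphism $\phi:(\Z/L\Z)^k\to A$. We put one coordinate on $(\Z/L\Z)^k$ for each prime power $p^j$ dividing $L$, where $j\ge1$. Its value at $z$ is the vector in $\{0,\dots,p-1\}^k$ formed by the base-$p$ digits of weight $p^{j-1}$ of $z\bmod p^j$. By the Chinese remainder theorem, this identifies $(\Z/L\Z)^k$ with a product set $\Omega$.

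For $m\mid L$, let $S_m$ be the set of coordinates with $p^j\mid m$. Then $|S_m|\le\log m$, and knowing these coordinates is the same as knowing $z\bmod m$. In the expansion
\[
f(\phi(z)+y)=\sum_{\chi\in\Spec(f)}\hat f(\chi)\,\chi(y)\,\chi(\phi(z)),
\]
a character of order $m$ contributes a function of the coordinates in $S_m$. So Lemma~\ref{lem:protocol} applies with
\[
|\mathcal S|\le r,\qquad t\le\log(2r^2),\qquad q\le(2r^2)^k,
\]
and gives $\D(M)=O(k\log^3r)$.

For $y=0$, the procedure determines $f(\phi(z))$ from the residues of $z$ modulo $O(\log^2r)$ integers, each at most $2r^2$. If $m$ is their least common multiple, then $f$ is constant on $\phi(z)+mA$. This coset has index at most $m^k=2^{O(k\log^3r)}$.
\end{proof}

\subsection{Toeplitz matrices}

Reflecting Bob's index set turns $f(x-y)$ into a function of $x+y$, so we work with Hankel matrices. Intervals below are intervals of integers. Put $R=5r^6$.

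\begin{lemma}\label{lem:periodic}
Let $a_i,b_i\ge R$ for $1\le i\le k$. Suppose that the matrix $f(x+y)$, indexed by $x\in\prod_i[0,a_i]$ and $y\in\prod_i[0,b_i]$, is Boolean and has rank at most $r$. Then on the box
\[
J=\prod_{i=1}^k[r,\,a_i+b_i-r]
\]
the function $f$ agrees with a function $F:\Z^k\to\cube$ that factors through a finite quotient of $\Z^k$ and has $|\Spec(F)|\le r$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the set of roots of unity whose order $m$ satisfies $\varphi(m)\le r$. Put $\Delta=|\Lambda|\le2r^3$ and $P(\xi)=\prod_{\zeta\in\Lambda}(\xi-\zeta)$. We let polynomials act on sequences through the shift operator.

Fix all arguments of $f$ but the $i$th, and write $a=a_i$ and $b=b_i$. We obtain a Boolean sequence $u_0,\dots,u_{a+b}$ whose $(a+1)\times(b+1)$ Hankel matrix has rank at most $r$. We claim that $P$ annihilates it on $[r,a+b-r]$.

For $0\le x\le a-r$, the rows $x,\dots,x+r$ are linearly dependent. Discard the zero coefficients at both ends of a dependence. We find that on $[x+r,x+b]$ the sequence $u$ agrees with a two-sided sequence $U$ satisfying a linear recurrence of order at most $r$ whose first and last coefficients are nonzero. The shifts of $U$ and their pairwise products span a space of dimension at most $r+r^2$, on which the shift acts invertibly. An element of this space that vanishes at $r+r^2$ consecutive integers is therefore zero. This applies to $U^2-U$, so $U$ is Boolean everywhere.

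The recurrence has only finitely many Boolean solutions. Hence two shifts of $U$ coincide, and $U$ is periodic. Its shifts span a space of dimension at most $r$, so it has at most $r$ nonzero Fourier coefficients. By~\eqref{eq:galois}, $P$ annihilates $U$. Since $b-r\ge\Delta$, any $\Delta+1$ consecutive integers in $[r,a+b-r]$ lie in one of the intervals $[x+r,x+b]$. The claim follows.

The roots of $P$ are simple. Applying the claim in every direction shows that $f$ agrees on $J$ with a function
\[
F(z)=\sum_{\zeta\in\Lambda^k}c_\zeta\,\zeta_1^{z_1}\cdots\zeta_k^{z_k}.
\]
The function $F^2-F$ has an expansion of the same kind, with at most $\Delta^2$ frequencies in each direction. It vanishes on $J$, each side of which has at least $\Delta^2$ points. By the invertibility of Vandermonde matrices it vanishes identically, so $F$ is Boolean.

Finally, the submatrix with $x\in[r,r+\Delta-1]^k$ and $y\in[0,\Delta-1]^k$ has entries $F(x+y)$. It is the product of an invertible matrix, the diagonal matrix $(c_\zeta)$, and another invertible matrix. So at most $r$ of the $c_\zeta$ are nonzero.
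\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:toeplitz}]
Write $M(x,y)=f(x+y)$ with $x\in\prod_i[0,a_i]$ and $y\in\prod_i[0,b_i]$. Either $k=1$, or $a_i=b_i$ for all $i$. If $k=1$ and $\min(a_1,b_1)<R$, the player with the shorter interval sends the whole input, at cost $O(\log r)$. So we may assume that in each direction $a_i$ and $b_i$ are both less than $R$ or both at least $R$.

In a direction of the first kind, the players exchange $x_i$ and $y_i$. In a direction of the second kind, each player reports whether their coordinate is among the first $r$ points of its interval, among the last $r$, or neither. If both report the same end, they exchange $x_i$ and $y_i$. Otherwise they know that $x_i+y_i\in[r,a_i+b_i-r]$. All this costs $O(k\log r)$ bits.

If every coordinate has been exchanged, we are done. If not, fix the exchanged coordinates. This leaves a submatrix of the same form in the remaining directions, to which Lemma~\ref{lem:periodic} applies, and the remaining coordinates of $x+y$ lie in its box $J$. The players finish by computing $F(x+y)$ with the protocol of Theorem~\ref{thm:abelian}.
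\end{proof}

\section{Sharpness and an open problem}\label{sec:sharp}

We first transfer the known separation between communication and rank to circulant matrices.

\begin{proposition}\label{prop:circulant}
There are circulant Boolean matrices $M$ of rank $r\to\infty$ with $\D(M)\ge(\log r)^{2-o(1)}$.
\end{proposition}

\begin{proof}
For arbitrarily large $d$, G\"o\"os, Pitassi and Watson~\cite{GPW} construct a Boolean function $h$ on $n=d^{O(1)}$ bits with decision tree depth at least $d^2$ and degree at most $d^{1+o(1)}$. Let $g$ be the inner product modulo $2$ on $b=\Theta(\log n)$ bits, with a large enough implied constant. By the simulation theorem of~\cite{CKLM}, computing $h(g(x_1,y_1),\dots,g(x_n,y_n))$ takes $\Omega(d^2)$ bits.

Regard $x_i$ and $y_i$ as integers in $[0,2^b-1]$, and choose distinct primes $p_1,\dots,p_n$ with $4^b<p_i\le n^{O(1)}$. The residues $x_i+2^by_i$ modulo $p_i$ are all distinct. So there is $g_i:\Z/p_i\Z\to\cube$ with $g_i(x_i+2^by_i)=g(x_i,y_i)$. On the cyclic group $\prod_i\Z/p_i\Z$, put
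\[
f(z)=h\bigl(g_1(z_1),\dots,g_n(z_n)\bigr).
\]
The circulant $M(x,y)=f(x-y)$ contains the composed function as a submatrix, so $\D(M)=\Omega(d^2)$, and in particular its rank $r$ tends to infinity. On the other hand $r=|\Spec(f)|\le(\sum_ip_i)^{\deg h}$, and hence $\log r\le d^{1+o(1)}$.
\end{proof}

Next, the term $k$ in Theorem~\ref{thm:main}(ii) cannot be improved by more than a power of $\log r$, as long as the degree is to stay polylogarithmic.

\begin{proposition}\label{prop:k}
For every $k\ge1$ there is a Boolean matrix $M$ of rank $O(k)$, with a transitive row symmetry group of affine dimension $k$, that has the following property. If $\phi:\Omega\to X$ reaches every row, every function $M(\phi(\cdot),y)$ has degree at most $t$, and $|\Omega_i|\le q$ for all $i$, then $8t^3\log q\ge k$.
\end{proposition}

\begin{proof}
Let $X=\F_2^k$. A random choice gives a list of $O(k)$ linear forms such that every nonzero $x$ is mapped to $1$ by at least a quarter of them. Take these forms, and the all-one vector, as the columns of $M$. Translations preserve the column space. The rows are distinct, so $\phi$ is onto $X$.

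We determine $\phi(\omega)$ adaptively. As long as some column is not constant given the coordinates already read, read a top set of its restriction. If this takes $b$ rounds, Lemma~\ref{lem:blocks}(a) gives $b$ alterations of $\omega$, on disjoint sets, each of which changes $\phi(\omega)$. Each changes at least a quarter of the linear forms, so one form is changed by at least $b/4$ of them. By Lemma~\ref{lem:blocks}(b), $b\le8t^2$. Thus $\phi$ has a decision tree of depth at most $8t^3$, and $2^k\le q^{8t^3}$.
\end{proof}

The matrices in Proposition~\ref{prop:k} have few columns, and hence cheap protocols. They show only that large affine sections call for a different method. It is natural to ask whether these sections can be handled separately from the rest of the group.

\begin{problem}
Suppose that the log-rank conjecture holds for the matrices $f(x+y)$ on $\F_p^n$, uniformly in $p$ and $n$. Does it follow for every Boolean matrix with a transitive row symmetry group?
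\end{problem}

\end{document}
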